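\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A nearly tight bound on the Carath\'eodory number\\ of the doubly nonnegative cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Carath\'eodory number $\kappa(\D^n)$ of the cone of $n\times n$ doubly nonnegative matrices is the number of extreme rays needed, in the worst case, to decompose such a matrix. Ito and Louren\c{c}o placed it between $n$ and $n(n+1)/2$ and left its growth open. We prove that
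\[
\binom{n-3}{2}-13\le\kappa(\D^n)\le\binom{n-1}{2}+2\qquad(n\ge13),
\]
so that $\kappa(\D^n)=n^2/2-\Theta(n)$. The lower bound comes from polyhedral faces of codimension $4n+O(1)$, on which semidefiniteness follows from the linear constraints. It persists on an open set of positive definite matrices. We also show that every closed convex cone between the completely positive cone and $\D^n$ has Carath\'eodory number asymptotic to $n^2/2$. Finally, we compare these numbers with the optimal parameter of a self-concordant barrier.
\end{abstract}

\section{Introduction}

For a point $x$ of a pointed closed convex cone $\K$, let $\kappa(x)$ be the least number of elements of extreme rays of $\K$ that add up to $x$. The \emph{Carath\'eodory number} $\kappa(\K)$ is the largest value of $\kappa(x)$. Ito and Louren\c{c}o \cite{IL} proved that
\begin{equation}\label{eq:IL}
\kappa(\K)\le\ell_\K-1\le\dim\K,
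\end{equation}
where $\ell_\K$ is the number of faces in a longest chain of nonempty faces. They showed that the first inequality is an equality for polyhedral, smooth and symmetric cones.

One of the cases they left open is the \emph{doubly nonnegative cone} $\D^n$, which consists of the positive semidefinite $n\times n$ matrices with nonnegative entries. It is the standard tractable relaxation of the completely positive cone $\CP_n$. Since $\ell_{\D^n}-1=\binom{n+1}{2}$ by \cite{LMT}, the bound \eqref{eq:IL} is just the dimension, whereas the lower bound in \cite{IL} is $n$. One can extract the better lower bound $\lfloor n^2/4\rfloor$ from the theorem of Berman and Grone \cite{BG} that doubly nonnegative matrices with a bipartite graph are completely positive. We are not aware of a stronger earlier bound.

More is known about $\kappa(\CP_n)$, the maximal cp-rank. Bomze, Schachinger and Ullrich \cite{BSU} showed that it is $n^2/2+O(n^{3/2})$. The error was reduced to $O(n\log\log n)$ by Schachinger \cite{Sch} and to $O(n)$ by Lavi \cite{Lavi}. These results do not carry over to $\D^n$, which has additional extreme rays, of ranks up to $n-2$ or $n-3$ according to the parity of $n$ \cite{Y,HL}. Such rays can make a decomposition shorter.

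In this paper we determine the leading term of $\kappa(\D^n)$ and the order of the next term. For $n\ge13$ we show that
\begin{equation}\label{eq:main}
\binom{n-3}{2}-h_n\le\kappa(\D^n)\le\binom{n-1}{2}+2,
\qquad
h_n=\begin{cases}5,&n\text{ odd},\\13,&n\text{ even}.\end{cases}
\end{equation}
Thus \eqref{eq:IL} is asymptotically sharp for $\D^n$, but exceeds the true value by an amount between $2n-3$ and $4n+7$.

The paper is arranged as follows. The upper bound is proved in Section~\ref{sec:main}. We subtract extreme rays one at a time, as in \cite{IL}, and choose the first two so that the remainder lies in a face of codimension at least $2n-1$.

The lower bound is proved in Section~\ref{sec:tight}. The strategy of looking for a large polyhedral face is the one used for the cp-rank in \cite{BSU,Lavi}, where the faces are generated by finitely many matrices of rank one. Our faces are of a different kind: all their nonzero elements have rank $n-4$. In Section~\ref{sec:pd} we show that the lower bound holds on an open set of matrices.

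Section~\ref{sec:comments} treats the cones between $\CP_n$ and $\D^n$. There we also extend to all cones the inequality between the Carath\'eodory number and the barrier parameter that G\"uler and Tun\c{c}el \cite{GT} proved for homogeneous cones.

\section{Preliminaries}

We write $\F(x,\K)$ for the smallest face of $\K$ containing $x$. It consists of the $y\in\K$ such that $x-\epsilon y\in\K$ for some $\epsilon>0$. The first two lemmas are standard; see \cite{IL} and \cite{HL}, respectively.

\begin{lemma}\label{lem:kappa}
We have $\kappa(x)\le\dim\F(x,\K)$. Every polyhedral face $\F$ of $\K$ contains a point $x$ with $\kappa(x)=\dim\F$.
\end{lemma}
\begin{proof}
All summands of a point of a face lie in that face, and the extreme rays of a face are extreme rays of $\K$. The first assertion is therefore Carath\'eodory's theorem. For the second, choose $x\in\F$ outside the finitely many subspaces spanned by fewer than $\dim\F$ extreme rays of $\F$.
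\end{proof}

Let $\Sym^n$ be the space of real symmetric $n\times n$ matrices, and let $e_i$ denote the unit vectors. The notation $Z\ge0$ is entrywise, while $Z\succeq0$ means that $Z$ is positive semidefinite. For a subspace $U\subseteq\R^n$ and a set $H$ of pairs $\{i,j\}$ with $i\ne j$, put
\begin{align*}
V(U,H)&=\{Z\in\Sym^n\mid U\subseteq\ker Z,\ Z_{ij}=0\text{ for all }\{i,j\}\in H\},\\
P(U,H)&=\{Z\in V(U,H)\mid Z\ge0\}.
\end{align*}
The cone $P(U,H)$ is polyhedral. The space $V(U,\emptyset)$ is the space of symmetric bilinear forms on $\R^n/U$, so it has dimension $\binom{n-\dim U+1}{2}$. We denote by $H(X)$ the set of pairs $\{i,j\}$ with $i\neq j$ and $X_{ij}=0$.

\begin{lemma}\label{lem:face}
Let $X\in\D^n$ and $V=V(\ker X,H(X))$. Then $\F(X,\D^n)=\D^n\cap V$, and this face spans $V$.
\end{lemma}
\begin{proof}
If $Z$ and $X-\epsilon Z$ lie in $\D^n$ for some $\epsilon>0$, then $Z$ vanishes on $\ker X$ and on $H(X)$. Conversely, let $Z\in V$. For small $\epsilon>0$, the matrices $X\pm\epsilon Z$ are positive semidefinite and have nonnegative off-diagonal entries, so they lie in $\D^n$. This gives both assertions.
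\end{proof}

If $v\ge0$ is a nonzero vector, then $vv^\top$ generates an extreme ray of $\D^n$. The next lemma provides such a matrix that matches many prescribed entries at once.

\begin{lemma}\label{lem:vector}
Let $k\ge2$, let $X\in\Sym^k$ have positive off-diagonal entries, and let $u\in\R^k$ satisfy $u_1>0>u_2$. There is a positive vector $v\perp u$ such that $v_iv_j\le X_{ij}$ for all $i<j$, with equality for at least $k-1$ pairs.
\end{lemma}
\begin{proof}
For $\tau>0$ define
\[
v_1=\tau,\qquad v_j=\min_{i<j}X_{ij}/v_i\quad(j=2,\dots,k).
\]
This vector depends continuously on $\tau$ and satisfies all the inequalities, with an equality for each $j\ge2$. As $\tau\to\infty$, we have $v_1\to\infty$, and the inequalities force all other coordinates to zero. As $\tau\to0$, the same happens with $v_2=X_{12}/\tau$ in place of $v_1$. Hence $u^\top v$ takes both signs, and it vanishes for some $\tau$.
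\end{proof}

\section{Main result and discussion}\label{sec:main}

\begin{theorem}\label{thm:main}
The upper bound in \eqref{eq:main} holds for all $n\ge2$, and the lower bound holds for all $n\ge13$.
\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:kappa} and Theorem~\ref{thm:face} below. For the upper bound, let $X\in\D^n$ and $N=\binom{n-1}{2}$. If $\rank X\le n-2$, then $\kappa(X)\le N$ by Lemmas~\ref{lem:kappa} and~\ref{lem:face}.

Suppose next that $\ker X=\R u$ with $u\ne0$. We claim that $\kappa(X)\le N+1$. If $u_i=0$ for some $i$, then $e_i$ is in the range of $X$. For the largest $t$ with $X-te_ie_i^\top\succeq0$, this matrix has rank $n-2$ and lies in $\D^n$, and the claim follows.

We may thus assume that $u$ has no zero coordinate. Choose $i$ with $X_{ii}>0$. Since $(Xu)_i=0$, there is a $j$ with $X_{ij}>0$ and $u_iu_j<0$. From each pair in $H(X)$, discard an index different from $i$ and $j$. The set $I$ of remaining indices contains $i$ and $j$, contains no pair of $H(X)$, and has size at least $n-|H(X)|$. Apply Lemma~\ref{lem:vector} on $I$ and extend the resulting vector $v$ by zeros. Let $t$ be the largest number in $[0,1]$ for which
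\[
X'=X-tvv^\top\succeq0.
\]
Then $X'\in\D^n$ and $X'u=0$, and it suffices to show that $\kappa(X')\le N$.

This is clear if $\rank X'\le n-2$. Otherwise $v$ belongs to the range $u^\perp$ of $X'$, so the maximality of $t$ gives $t=1$. Consequently,
\[
|H(X')|\ge|H(X)|+|I|-1\ge n-1.
\]
Since $u$ has no zero coordinate, the equation $Zu=0$ determines the diagonal of a matrix $Z$ from its other entries. Lemma~\ref{lem:face} now gives
\[
\dim\F(X',\D^n)\le\binom n2-(n-1)=N,
\]
which proves the claim.

Finally, if $X$ is positive definite, subtracting a suitable multiple of $e_1e_1^\top$ leaves an element of $\D^n$ of rank $n-1$. Hence $\kappa(X)\le N+2$.
\end{proof}

Lavi \cite{Lavi} proved that $\kappa(\CP_n)\ge\binom{n-1}{2}-2$ for $n\ge5$. Together with Theorem~\ref{thm:main}, this gives $\kappa(\D^n)\le\kappa(\CP_n)+4$ for these $n$.

The proof saves about $n$ extreme rays each time it lowers the rank. If this could be repeated indefinitely, the upper bound would improve substantially. We show next that it cannot be repeated at rank $n-4$.

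\section{Tightness of the bound}\label{sec:tight}

We look for a four-dimensional subspace $U$ and a set $H$ of $h_n$ pairs such that every matrix in $P(U,H)$ is positive semidefinite. We start from a sparse matrix of order $n-2$ with a two-dimensional kernel. We then append two linear combinations of its Gram vectors, one with geometrically increasing weights and one with geometrically decreasing weights. The single requirement that these two be orthogonal will force almost all entries to be small.

Throughout this section $n\ge13$, and
\[
m=n-2,\qquad s=\begin{cases}1,&n\text{ odd},\\2,&n\text{ even},\end{cases}
\qquad q=s+1,\qquad r=m-s.
\]
The number $r$ is even. We write $\bar\imath=m+1-i$, so that $\bar q=r$. For $x\in\R^m$, we let $\bar x$ be the vector with the coordinates of $x$ in reverse order. This operation on indices, vectors and matrices is called \emph{reflection}.

\subsection{Matrices with a fixed two-dimensional kernel}

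For $x\in\R^m$ and $1\le a<m$, let $d_a=(-1)^a(x_a+x_{a+1})$. The vectors for which all the $d_a$ are equal form the plane
\[
W=\{x\in\R^m\mid x_j=(-1)^j(c+c'j)\text{ for some }c,c'\in\R\}.
\]
Any two consecutive coordinates form a coordinate system on $W$. For $1\le i$ and $i+2\le j\le m$, put $\sigma=(-1)^{j-i}$ and define $Q_{ij}\in\Sym^m$ by
\begin{equation}\label{eq:Q}
x^\top Q_{ij}x=\sigma\sum_{i\le a<b<j}(d_a-d_b)^2
=\sigma\Big((j-i)\sum_{a=i}^{j-1}(x_a+x_{a+1})^2-(x_i-\sigma x_j)^2\Big).
\end{equation}
The two expressions agree because $d_i+\dots+d_{j-1}=(-1)^i(x_i-\sigma x_j)$. The first shows that $W\subseteq\ker Q_{ij}$. The second shows that $Q_{ij}$ is tridiagonal apart from its $(i,j)$ and $(j,i)$ entries, which equal $1$.

\begin{lemma}\label{lem:basis}
If $Y\in\Sym^m$ and $W\subseteq\ker Y$, then $Y=\sum_{j\ge i+2}Y_{ij}Q_{ij}$.
\end{lemma}
\begin{proof}
The difference of the two sides is symmetric and tridiagonal, and it annihilates $W$. Its first nonzero row, if there were one, would be orthogonal to $W$ and supported on at most two consecutive coordinates. This is impossible.
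\end{proof}

Let
\[
C=\sum_{i=1}^sQ_{i,r+i}.
\]
For odd $m$, the graph of $C$ is a cycle, and $C$ is one of the classical extreme matrices of rank $m-2$; see \cite{Y,HL}. In both parities, \eqref{eq:Q} shows that $C\succeq0$, that $\ker C=W$, and that $C$ is invariant under reflection. All entries in the tridiagonal band of $C$ are positive. The only other nonzero entries above the diagonal are $C_{i,r+i}=1$ for $i\le s$.

Define $z\in\R^m$ by
\[
z=\Big(-\frac r{r-1},1,0,\dots,0\Big)\quad(s=1),\qquad
z=\Big(\frac{2r^2}{\Delta},-\frac{2r(r-1)}{\Delta},1,0,\dots,0\Big)\quad(s=2),
\]
where $\Delta=2r^2-4r+1>0$. The first row of $C$ begins with $r-1,\,r,\,0$. When $s=2$, its second row begins with $r,\,3r-1,\,2r$. Since also $z_q=1$ and $z\notin W$, we obtain
\begin{equation}\label{eq:z}
(Cz)_i=0\quad(i\le s),\qquad \gamma:=(Cz)_q=z^\top Cz>0.
\end{equation}
When $s=2$ we have, in addition,
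\begin{equation}\label{eq:z2}
(Q_{2,m}z)_2=(r-1)z_2+r=-r/\Delta<0.
\end{equation}

\subsection{A matrix of rank $n-4$}

Put $\mu=\sum_{i=q}^{r-1}C_{i,i+1}$ and $t=\mu/\gamma$. For a parameter $\lambda>1$, define $g,\alpha,\beta\in\R^m$ by
\[
g_j=\begin{cases}\lambda^{j-q-1},&q<j\le r,\\0,&\text{otherwise},\end{cases}
\qquad \alpha=g-tz,\qquad\beta=\bar\alpha.
\]
With $\Lambda=g_r$, we have
\begin{equation}\label{eq:prod}
\bar g_i\,g_j=\Lambda\lambda^{j-i-1}\qquad(q\le i<r,\ q<j\le r).
\end{equation}
In this subsection, limits are taken as $\lambda\to\infty$ with $n$ fixed. In particular, $g/\Lambda$ and $\alpha/\Lambda$ tend to $e_r$, while $\bar g/\Lambda$ and $\beta/\Lambda$ tend to $e_q$.

Let $M=[\,I_m\ \ \alpha\ \ \beta\,]\in\R^{m\times n}$ and $U_0=\{x\in\R^n\mid Mx\in W\}$. Then $\dim U_0=4$. For $Y\in\Sym^m$,
\[
M^\top YM=\begin{pmatrix}Y&Y\alpha&Y\beta\\
\alpha^\top Y&\alpha^\top Y\alpha&\alpha^\top Y\beta\\
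\beta^\top Y&\beta^\top Y\alpha&\beta^\top Y\beta\end{pmatrix}.
\]
From now on, $H$ denotes the set of the following pairs:
\begin{itemize}
\item[(a)] $\{m+1,m+2\}$;
\item[(b)] $\{i,m+1\}$ and $\{\bar\imath,m+2\}$, for $i\le s$;
\item[(c)] $\{i,j\}$ and $\{\bar\imath,\bar\jmath\}$, for $i\le s$ and $i+2\le j\le q+1$;
\item[(d)] $\{1,m\}$ and $\{2,m-1\}$, only if $s=2$.
\end{itemize}
Its size is $1+2+2=5$ for $s=1$ and $1+4+6+2=13$ for $s=2$. Thus $|H|=h_n$.

\begin{lemma}\label{lem:exist}
For all large $\lambda$ there is an $X_0\in\D^n$ with $\ker X_0=U_0$ and $H\subseteq H(X_0)$, such that every pair $\{i,j\}$ in $H(X_0)\setminus H$ is of one of the following types:
\begin{itemize}
\item[$(i)$] $i\le s$ and $q+2\le j\le r$, or the reflection of such a pair;
\item[$(ii)$] $q\le i$ and $i+2\le j\le r$.
\end{itemize}
\end{lemma}
\begin{proof}
The submatrix of $C$ on the indices $q,\dots,r$ is tridiagonal, so \eqref{eq:prod} gives $g^\top C\bar g/\Lambda\to\mu$. By reflection and \eqref{eq:z}, we have $g^\top C\bar z/\Lambda=z^\top C\bar g/\Lambda\to\gamma$. Writing $R=Q_{qr}$, we obtain
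\[
\alpha^\top C\beta/\Lambda\to\mu-2t\gamma=-\mu,\qquad
\alpha^\top R\beta/\Lambda^2\to R_{qr}=1.
\]
For large $\lambda$ we can therefore define
\[
\eta=-\frac{\alpha^\top C\beta}{\alpha^\top R\beta},\qquad
Y_0=C+\eta R,\qquad X_0=M^\top Y_0M.
\]
Then $\alpha^\top Y_0\beta=0$ and $\Lambda\eta\to\mu$. In particular, $\eta$ is eventually positive and tends to zero. Since $W\subseteq\ker R$, we have $Y_0\succeq0$ and $\ker Y_0=W$ for large $\lambda$. Hence $X_0\succeq0$ and $\ker X_0=U_0$. Moreover, $Y_0$ is positive on the tridiagonal band, at $\{q,r\}$, and at $\{i,r+i\}$ for $i\le s$, and it is zero elsewhere.

It remains to examine
\[
Y_0\alpha=Cg-tCz+\eta R\alpha.
\]
The last term converges to $\mu Re_r$, and it vanishes outside the indices $q,\dots,r$. There are four cases.
\begin{itemize}
\item If $i\le s$, all three terms vanish at $i$, so $(Y_0\alpha)_i=0$.
\item If $i=q$, then $(Y_0\alpha)_q\to C_{q,q+1}-t\gamma+\mu=C_{q,q+1}>0$.
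\item If $q<i\le r+1$, then $(Cg)_i\to+\infty$ and the other two terms stay bounded.
\item If $s=2$ and $i=m$, then $(Y_0\alpha)_m=-tz_2>0$.
\end{itemize}
For large $\lambda$, therefore, $(Y_0\alpha)_i$ is zero for $i\le s$ and positive for $i>s$. Since $Y_0$ is invariant under reflection, $Y_0\beta$ is the reflection of $Y_0\alpha$. This accounts for all off-diagonal entries of $X_0$.
\end{proof}

The following lemma is the key step. Its hypothesis involves only linear equations and inequalities.

\begin{lemma}\label{lem:rigid}
For all large $\lambda$, every nonzero $Z\in P(U_0,H)$ is positive semidefinite of rank $n-4$.
\end{lemma}
\begin{proof}
Let $Y$ be the leading $m\times m$ block of $Z$. Since $U_0$ contains both $\ker M$ and $W\times\{0\}$, we have $Z=M^\top YM$ and $W\subseteq\ker Y$. Also $Y\ge0$ and $Y\ne0$. It suffices to show that $Y$ is positive definite on $W^\perp$.

Suppose that this fails along a sequence $\lambda\to\infty$. We may assume that the corresponding matrices $Y$ have norm one and converge to some $Y^*$. We will show that $Y^*$ is a positive multiple of $C$. This is a contradiction, because $C$ is positive definite on $W^\perp$.

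For $i\le s$, the pairs in (b) give $(Y\alpha)_i=0$, that is,
\begin{equation}\label{eq:row}
\sum_jY_{ij}g_j=t(Yz)_i.
\end{equation}
The right side is bounded and the terms on the left are nonnegative. Hence $Y^*_{ij}=0$ for $q+2\le j\le r$. In view of (c) and (d), the only entry of row $i$ of $Y^*$ outside the tridiagonal band that can be nonzero is $Y^*_{i,r+i}$. The constraints on $Y$ are invariant under reflection, so the reflected statement holds for the last $s$ rows.

The pair in (a) gives $\alpha^\top Y\beta=0$, that is,
\[
g^\top Y\bar g=t\,z^\top Y\bar g+t\,g^\top Y\bar z-t^2z^\top Y\bar z=O(\Lambda).
\]
If $q\le i$ and $i+2\le j\le r$, then the left side is at least $\Lambda\lambda Y_{ij}$, by \eqref{eq:prod} and nonnegativity. Hence $Y^*_{ij}=0$ for all these pairs. Lemma~\ref{lem:basis} now yields
\[
Y^*=\sum_{i=1}^sc_iQ_{i,r+i},
\]
where the $c_i$ are nonnegative and not all zero. For $s=1$ we are done.

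For $s=2$, equation \eqref{eq:row} also gives $(Y^*z)_2\ge0$. Since $Y^*=c_1C+(c_2-c_1)Q_{2,m}$, it follows from \eqref{eq:z} and \eqref{eq:z2} that $c_2\le c_1$. Reflection interchanges $Q_{1,m-1}$ and $Q_{2,m}$, so the same argument gives $c_1\le c_2$. Thus $Y^*=c_1C$.
\end{proof}

\subsection{Large polyhedral faces}

The matrix $X_0$ has many zeros, so its minimal face is small. We now remove all zeros outside $H$ by a perturbation that preserves the conclusion of Lemma~\ref{lem:rigid}. Let $\mathrm{Gr}$ denote the Grassmannian of four-dimensional subspaces of $\R^n$.

\begin{theorem}\label{thm:face}
Let $n\ge13$. There is a nonempty open set $\mathcal U\subseteq\mathrm{Gr}$ such that, for every $U\in\mathcal U$, the polyhedral cone $P(U,H)$ is a face of $\D^n$ of dimension
\[
\binom{n-3}{2}-h_n,
\]
and all its nonzero elements have kernel $U$.
\end{theorem}
\begin{proof}
Fix $\lambda$ so large that Lemmas~\ref{lem:exist} and~\ref{lem:rigid} apply. Let $S=\{1,\dots,n\}\setminus\{q+2,\dots,r-2\}$, and let $\R^S$ be the span of the $e_i$ with $i\in S$. Every pair of $H$ is contained in $S$. We first show that all $U$ in some open neighborhood $\mathcal U_0$ of $U_0$ have the following properties:
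\begin{itemize}
\item[(A)] every nonzero element of $P(U,H)$ is positive semidefinite with kernel $U$;
\item[(B)] $U\cap\R^S=\{0\}$.
\end{itemize}

For (A), let $U_k\to U_0$ and let $Z_k\in P(U_k,H)$ have norm one. Every accumulation point of the $Z_k$ is a nonzero element of $P(U_0,H)$, and so it has $n-4$ positive eigenvalues. Hence $Z_k$ has at least $n-4$ positive eigenvalues for large $k$. Its other four eigenvalues are zero, because $U_k\subseteq\ker Z_k$.

Property (B) is open, so it suffices to check it at $U_0$. Let $(x,a,b)\in U_0\cap\R^S$, where $x\in\R^m$, and put $w=x+a\alpha+b\beta\in W$. Then
\[
ag_j+b\bar g_j=w_j\qquad(q+2\le j\le r-2).
\]
This range consists of $m-2s-4\ge4$ consecutive integers. The sequences $\lambda^j$, $\lambda^{-j}$, $(-1)^j$ and $j(-1)^j$ form a basis of solutions of a linear recurrence of order four, so they are linearly independent on this range. Thus $a=b=0$ and $w=0$, and then $x=0$.

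Next, write $X_0$ as the Gram matrix of vectors $a_1,\dots,a_n$. Add $\epsilon a_{m+1}$ to each $a_j$ with $q\le j\le r-2$, and add $\epsilon a_{m+2}$ to each $a_j$ with $q+2\le j\le r$. Let $X_\epsilon$ be the new Gram matrix, where $\epsilon>0$. Since $X_0\ge0$, no entry has decreased. We claim that $H(X_\epsilon)=H$.

The only pairs of $H$ that involve a modified vector are those in (c). In such a pair $\{i,j\}$ with $i\le s$, the vector $a_j$ receives only $\epsilon a_{m+1}$, which is orthogonal to $a_i$. So the entry remains zero. In contrast, an entry $\{i,j\}$ of type $(i)$ in Lemma~\ref{lem:exist}, with $i\le s$, increases by $\epsilon\langle a_i,a_{m+2}\rangle>0$. The reflected pairs behave in the same way. An entry of type $(ii)$ increases by at least $\epsilon\langle a_{m+1},a_j\rangle>0$. This proves the claim.

The matrix $X_\epsilon$ is congruent to $X_0$ by a matrix that tends to the identity as $\epsilon\to0$. We may therefore fix $\epsilon>0$ such that $U_\epsilon=\ker X_\epsilon$ belongs to $\mathcal U_0$. By (B), for every $U$ close to $U_\epsilon$ there is a matrix $T$ close to the identity that fixes $\R^S$ pointwise and maps $U$ onto $U_\epsilon$. The matrix $X=T^\top X_\epsilon T$ is positive semidefinite with kernel $U$. It is close to $X_\epsilon$ and agrees with it on $S\times S$. Hence there is an open neighborhood $\mathcal U\subseteq\mathcal U_0$ of $U_\epsilon$ such that, for $U\in\mathcal U$, we have $X\in\D^n$ and $H(X)=H$.

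For these $U$, Lemma~\ref{lem:face} and (A) give
\[
\F(X,\D^n)=\D^n\cap V(U,H)=P(U,H),
\]
and this face spans $V(U,H)$. By (B), the vectors $e_i$ with $i\in S$ are linearly independent modulo $U$. The $h_n$ equations indexed by $H$ are therefore independent on $V(U,\emptyset)$, which has dimension $\binom{n-3}{2}$.
\end{proof}

For matrices of a prescribed rank, the two bounds now differ only by a constant.

\begin{corollary}
Let $9\le k\le n-4$. The maximum of $\kappa(X)$ over the matrices $X\in\D^n$ of rank $k$ lies between $\binom{k+1}{2}-13$ and $\binom{k+1}{2}$.
\end{corollary}
\begin{proof}
The upper bound follows from Lemmas~\ref{lem:kappa} and~\ref{lem:face}. For the lower bound, apply Theorem~\ref{thm:face} and Lemma~\ref{lem:kappa} to $\D^{k+4}$, which becomes a face of $\D^n$ after padding with zeros.
\end{proof}

\section{The positive definite case}\label{sec:pd}

The matrices found so far are singular and have some zero entries. Since a limit of extreme rays need not be extreme, a small perturbation might conceivably allow a much shorter decomposition. We rule this out by choosing the kernel generically.

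\begin{theorem}
For $n\ge13$, there is a nonempty open subset of $\Sym^n$, contained in $\D^n$, on which $\kappa(X)\ge\binom{n-3}{2}-h_n$.
\end{theorem}
\begin{proof}
For any set $G$ of pairs, $V(U,G)$ is the solution space of a linear system whose coefficients are polynomials in the entries of a basis of $U$. Thus $\dim V(U,G)$ attains its minimum over $\mathrm{Gr}$ on a dense open set. Choose $U\in\mathcal U$ attaining this minimum for each of the finitely many $G$, and let $\F=P(U,H)$.

Suppose that matrices $E_k$ generate extreme rays of $\D^n$ and converge to a nonzero $E\in\F$. We claim that $E$ generates an extreme ray. We have $\ker E=U$. Passing to a subsequence, we may therefore assume that $\dim\ker E_k\le4$ and that $H(E_k)=G$ does not depend on $k$. Choose $U_k\in\mathrm{Gr}$ containing $\ker E_k$. Since $G\subseteq H(E)$, Lemma~\ref{lem:face} gives
\[
\dim\F(E,\D^n)\le\dim V(U,G)\le\dim V(U_k,G)\le\dim V(\ker E_k,G)=1,
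\]
as claimed.

By Lemma~\ref{lem:kappa}, there is an $X\in\F$ with $\kappa(X)=d$, where $d=\dim\F$. Suppose that $X_k\to X$ in $\D^n$ and $\kappa(X_k)\le d-1$. Write each $X_k$ as a sum of $d-1$ elements of extreme rays, allowing zeros. The summands have bounded trace, so they converge along a subsequence. Their limits add up to $X$ and hence lie in $\F$. By the claim, each limit is zero or generates an extreme ray. This contradicts $\kappa(X)=d$.

Thus $\kappa\ge d$ on a neighborhood of $X$ in $\D^n$. Every such neighborhood contains a nonempty open subset of $\Sym^n$.
\end{proof}

\section{Comments on other classes of cones}\label{sec:comments}

Several cones used in optimization lie between $\CP_n$ and $\D^n$. Examples are the closure of the completely positive semidefinite cone and the duals of Parrilo's cones. Nishijima \cite[Corollaries 3.3 and 4.4]{N} proved that $\ell_\K-1=\binom{n+1}{2}$ for every closed convex cone $\K$ in this range, and also for its dual.

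The faces of Theorem~\ref{thm:face} meet $\CP_n$ only at zero. A simpler construction gives a face common to all the intermediate cones, so that \eqref{eq:IL} is asymptotically sharp for each of them. Its error term has the order obtained for $\CP_n$ in \cite{BSU}.

\begin{proposition}\label{prop:between}
Let $n\ge13$, and let $\K$ be a closed convex cone with $\CP_n\subseteq\K\subseteq\D^n$. Then
\[
\kappa(\K)\ge\tfrac12n^2-\sqrt2\,n^{3/2}-\tfrac32n.
\]
\end{proposition}
\begin{proof}
Let $k=\lceil\sqrt{n/2}\,\rceil$. Split $I=\{k+1,\dots,n\}$ into classes $I_1,\dots,I_k$ whose sizes differ by at most one. For $i\in I_a$ and $j\in I_b$ with $a<b$, put
\[
v_{ij}=e_i+e_j+\sum_{c\le k,\ c\ne a,b}e_c.
\]
Let $X=\sum v_{ij}v_{ij}^\top$ and $Z\in\F(X,\D^n)$. The vectors
\[
w_a=2e_a+2\sum_{i\in I_a}e_i-\sum_{i\in I}e_i\qquad(a\le k)
\]
are orthogonal to every $v_{ij}$. By Lemma~\ref{lem:face}, $Zw_a=0$ and $Z$ is diagonal on $I_a\cup\{a\}$. For $i\in I_a$, the equation $(Zw_a)_i=0$ therefore reads $Z_{ii}=\sum_{j\in I\setminus I_a}Z_{ij}$.

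It follows that $Z-\sum Z_{ij}v_{ij}v_{ij}^\top$ vanishes on $I\times I$ and annihilates every $w_a$. The $w_a$ and the $e_i$ with $i\in I$ span $\R^n$, so this matrix is zero. Hence $\F(X,\D^n)$ is generated by the linearly independent matrices $v_{ij}v_{ij}^\top$. It lies in $\CP_n$, and so it is a polyhedral face of $\K$. Its dimension is at least
\[
\binom{n-k}{2}-\frac{(n-k)^2}{2k}\ge\frac{n^2}{2}-nk-\frac n2-\frac{n^2}{2k}.
\]
The choice of $k$ and Lemma~\ref{lem:kappa} finish the proof.
\end{proof}

Let $\vartheta(\K)$ be the infimum of the parameters of self-concordant barriers for $\K$. For homogeneous cones, G\"uler and Tun\c{c}el \cite{GT} proved that $\kappa(\K)\le\vartheta(\K)$. The quantity $\ell_\K$ allows us to remove the homogeneity assumption. We have not seen this stated, although it follows quickly from the following bound of Nesterov \cite[Theorem 4.3.1]{Nes}. Let $x\in\operatorname{int}\K$, $p_i\in\K$ and $a_i,b_i>0$. If $x-\sum_ia_ip_i\in\K$ and $x-b_ip_i\notin\operatorname{int}\K$ for each $i$, then $\vartheta(\K)\ge\sum_ia_i/b_i$.

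\begin{proposition}\label{prop:barrier}
Every pointed closed convex cone $\K$ with nonempty interior satisfies
\[
\kappa(\K)\le\ell_\K-1\le\vartheta(\K).
\]
\end{proposition}
\begin{proof}
The first inequality is \eqref{eq:IL}. Take a longest chain $\{0\}=\F_0\subsetneq\dots\subsetneq\F_k=\K$, and fix $\delta>0$. We successively choose $p_j$ in the relative interior of $\F_j$ so that
\[
p_1+\dots+p_j-(1+\delta)p_i\notin\K\qquad(1\le i\le j).
\]
For $i=j$ this is automatic. Otherwise $\delta p_j$ would be a summand of $p_1+\dots+p_{j-1}\in\F_{j-1}$, and $p_j$ would belong to $\F_{j-1}$. For $i<j$ it follows from the previous step when $p_j$ is small enough, because $\K$ is closed.

The point $x=p_1+\dots+p_k$ is interior to $\K$. Nesterov's bound with $a_i=1$ and $b_i=1+\delta$ gives $\vartheta(\K)\ge k/(1+\delta)$. Now let $\delta\to0$.
\end{proof}

Every such cone has a barrier with parameter at most $\dim\K$ \cite{H}. By Nishijima's theorem, we conclude that $\vartheta(\K)=\binom{n+1}{2}$ for every closed convex cone between $\CP_n$ and $\D^n$. The same holds for their duals, including the copositive cone.

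Table~\ref{tab} collects the results. We have not determined the coefficient of $n$ in $\kappa(\D^n)$. By Lemmas~\ref{lem:kappa} and~\ref{lem:face}, any improvement of our lower bound by more than $h_n$ must come from matrices of rank at least $n-3$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
$\K$&$\kappa(\K)$&$\ell_\K-1=\vartheta(\K)$\\\hline
$\D^n$&between $\binom{n-3}{2}-h_n$ and $\binom{n-1}{2}+2$&$\binom{n+1}{2}$\\
$\CP_n$&$n^2/2+O(n)$ \cite{Lavi}&$\binom{n+1}{2}$\\
$\CP_n\subseteq\K\subseteq\D^n$&$n^2/2+O(n^{3/2})$&$\binom{n+1}{2}$
\end{tabular}
\caption{Carath\'eodory numbers, chains of faces and barrier parameters for $n\ge13$. The values of $\ell_\K$ are from \cite{LMT,N}.}\label{tab}
\end{table}

\end{document}
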